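# NEARLY LOSSLESS ROUNDING OF THE MULTILINEAR RELAXATION IMPLIES NEITHER CONTENTION RESOLUTION NOR DERANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calinescu, Chekuri, Pál, and Vondrák [*SIAM J. Comput.*, 40 (2011), pp. 1740–1766] maximize a monotone submodular function over a matroid by approximately solving the multilinear relaxation and rounding without loss. The first step applies to every independence system, so the reach of the method depends on which systems can be rounded. Exactly lossless rounding is possible only for matroids. We show that an arbitrarily small constant loss changes the situation completely. For every fixed $\epsilon>0$ and infinitely many $n$, there is an independence system on $n$ elements in which every fractional point can be rounded, without access to the objective, with a loss of at most an $\epsilon$ fraction. A randomized algorithm therefore achieves ratio $1-1/e-\epsilon$ with polynomially many value queries. Yet the system has no contention resolution scheme with selection probability above $\epsilon$, and a deterministic algorithm needs $2^{\Omega(n)}$ value queries to exceed ratio $\epsilon$, even for sums of matroid rank functions. Thus the method, which has been derandomized for matroids, cannot be derandomized in general. The system is obtained by the probabilistic method, and our algorithmic statements concern value queries rather than running time.

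**Key words.** monotone submodular set function, multilinear extension, rounding, contention resolution, derandomization, query complexity

**AMS subject classifications.** 68W20, 68W25, 68Q17, 52B40

## 1. Introduction.

Let $X$ be a set of $n$ elements and $f:2^X\to\mathbb R_+$ a monotone submodular function with $f(\emptyset)=0$, available through a value oracle. Let $\mathcal I\subseteq 2^X$ be an *independence system*, that is, a nonempty family closed under taking subsets. We study the problem $\max\{f(S):S\in\mathcal I\}$ and write $OPT$ for its value. The constraint $\mathcal I$ is known to the algorithm, and any subset of $X$ may be queried.

**Relaxing and rounding.** For $x\in[0,1]^X$, let $R(x)$ contain each element $u$ independently with probability $x_u$. The *multilinear extension* of $f$ is $F(x)=\mathbf E[f(R(x))]$. Let $\operatorname{conv}(\mathcal I)$ be the convex hull of the indicator vectors of the independent sets. The continuous greedy algorithm of [8] finds a point of $\operatorname{conv}(\mathcal I)$ of expected value at least $(1-1/e-o(1))OPT$, whatever $\mathcal I$ is. What remains is to turn that point into a set.

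Call $\mathcal I$ *$\gamma$-roundable* if for every $x\in\operatorname{conv}(\mathcal I)$ there is a random set $S\in\mathcal I$, whose distribution depends only on $x$, such that
$$\mathbf E[f(S)]\ge\gamma F(x)\quad\text{for every monotone submodular } f\ge 0 .$$
Pipage rounding shows that matroids are $1$-roundable [8]. The concluding section of [8] raises two issues. It attributes the success of rounding to the uncrossing structure of matroids, and it asks whether the randomness of the algorithm can be avoided. We consider both issues for the method as a whole.

**Does rounding require structure?** The standard general way to round is a *contention resolution scheme* [10]. It draws $R(x)$ and keeps an independent subset, so that each element, if drawn, is kept with probability at least some constant. Such a scheme can exist only if a typical sample $R(x)$ contains a large independent set. Since a roundable system must compete with $R(x)$ for all submodular objectives at once, one might expect it to have this property.

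**Does rounding require randomness?** For matroids, Buchbinder and Feldman achieved ratio $1-1/e-\epsilon$ deterministically [5] and later derandomized both stages of the method [6]. They had asked in [4] whether algorithms based on the multilinear extension can be derandomized.

Our main theorem answers both questions.

**THEOREM 1.1.** *For every $\epsilon>0$ there is $c>0$ such that, for infinitely many $n$, some independence system $\mathcal I$ on $n$ elements has the following properties.*

1. *$\mathcal I$ is $(1-\epsilon)$-roundable. Hence a randomized algorithm achieves ratio $1-1/e-\epsilon$ in expectation with polynomially many value queries.*
2. *There is a nonzero $x\in\operatorname{conv}(\mathcal I)$ for which the largest independent subset of $R(x)$ has expected size at most $\epsilon\,\mathbf E|R(x)|$.*
3. *Every deterministic algorithm making at most $2^{cn}$ value queries has approximation ratio at most $\epsilon$, even when $f$ is a sum of matroid rank functions.*

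We prove it in section 5. By trying all random strings, part 3 also shows that an algorithm with polynomially many queries needs $\Omega(n)$ random bits to exceed ratio $\epsilon$ on this system.

Behind part 1 is the fact that any independence system can be made roundable by adding comparatively few sets. The *rank* of a system is the largest size of an independent set.

**THEOREM 1.2.** *For every $\epsilon>0$ there is $C$ such that the following holds for all large $n$. Every independence system on $n$ elements, with rank $d$ and with $B$ maximal sets, is contained in a $(1-\epsilon)$-roundable system with rank at most $d+\epsilon n$ and at most $B^C2^{\epsilon n}$ maximal sets.*

This is proved in section 4. For comparison, a matroid with two disjoint bases of size $n/2$ has at least $2^{n/2}$ bases. Some loss is unavoidable in both theorems, by the following elementary fact (Appendix A).

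**PROPOSITION 1.3.** *An independence system on $n$ elements is $(1-\frac1{4n})$-roundable if and only if it is a matroid.*

**Remarks on efficiency.** Our systems are not explicit, and the constants depend very badly on $\epsilon$. The randomized algorithm is continuous greedy, which calls linear optimization over $\mathcal I$, followed by a rounding step that makes no value queries. We do not claim that these two subroutines run in polynomial time. The lower bound allows unlimited computation, so it holds when both subroutines are free.

**Prior and related work.** Pipage rounding originates with Ageev and Sviridenko [2]. Other methods use exchange properties [9], concentration of independent samples [14], or contention resolution [10]. Proposition 1.3 is in the spirit of the study of negatively correlated rounding in [9].

Buchbinder, Feldman, and Garg [7] pointed out the lack of a provable gap between deterministic and randomized ratios in submodular maximization. A gap is known for online algorithms with bounded recourse [11]. An $\Omega(n^{4/3})$ deterministic query bound is known for the exact ratio $1-1/e$ under a cardinality constraint [15], and deterministic nonadaptive algorithms are studied in [1]. These results do not address whether a rounding guarantee yields a deterministic algorithm.

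We borrow three ideas. The matroids of section 5.2 are a variant of those of Balcan and Harvey [3]. The adversary serves a set as soon as too many of its options are blocked, a device from online routing in expanders [13]. Replacing full independence by a few independent blocks also underlies [6]. There the blocks are chosen by querying $f$, whereas ours are oblivious.

## 2. Overview of techniques.

### 2.1. Preliminaries.

We write $f(S\mid B)=f(S\cup B)-f(B)$ and $y(S)=\sum_{u\in S}y_u$.

**Submodular functions.** Let $f\ge0$ be monotone submodular. For any sets $B,S_1,\dots,S_t$,
$$\sum_i f\Big(S_i\,\Big|\,B\cup\bigcup_{l\ne i}S_l\Big)\le f\Big(\bigcup_iS_i\,\Big|\,B\Big)\le\sum_i f(S_i\mid B).\tag{2.1}$$
If a random set $Y$ contains each element of $A$ with probability at least $p$, not necessarily independently, then
$$\mathbf E[f(Y\mid B)]\ge p\,f(A\mid B).\tag{2.2}$$
This follows by adding the elements of $A$ in a fixed order; see also [12]. In particular $F(\lambda x)\ge\lambda F(x)$ for $\lambda\in[0,1]$.

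**Results from [8].** First, polynomially many value queries and linear optimizations over $\mathcal I$ suffice to find a random $x\in\operatorname{conv}(\mathcal I)$ with $\mathbf E[F(x)]\ge(1-1/e-o(1))OPT$. This is the argument of [8, sections 2.3 and 3.1], which uses the matroid only for linear optimization.

Second, let $q\in[0,1]^X$ satisfy $q(X)\le g$ for an integer $g\le n$. Pipage rounding in the uniform matroid gives a random set $G$ with $|G|\le g$ and $\mathbf E[f(G)]\ge F(q)$, simultaneously for all monotone submodular $f$ [8, Lemma 3.5].

**Tail bounds.** Let $Z$ be a sum of $m$ independent random variables with values in $[0,1]$. Hoeffding's bound is $\Pr[Z\ge\mathbf EZ+t]\le e^{-2t^2/m}$. We use Chernoff's bound in the form $\Pr[Z\ge t]\le2^{-t}$ for $t\ge6\,\mathbf EZ$.

**Cells.** Throughout, $X$ is partitioned into *cells* $X_1,\dots,X_M$ of size $m$. The intersection of a set with a cell is called a *segment* of that set. The number $M$ will be a large constant, while $m\to\infty$.

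### 2.2. Our approach.

Suppose that a random set looks like $R(x)$ inside each cell, but is arbitrarily correlated across cells. Such a set needs only $O(m)$ random bits, and it can be a very poor rounding of $x$. Now take a constant number of independent copies, and let each cell choose one copy at random. We show that this *patchwork*, together with a few extra elements, is almost as good as $R(x)$ for every monotone submodular function.

Adding patchworks to a system creates new fractional points, which need patchworks of their own. We scale down slightly at each repetition. Mass that has passed through many repetitions is then small enough to be treated as extra elements, and the process closes after constantly many steps. The system stays too small to contain much of a typical $R(x)$.

For the lower bound, we draw the sets underlying the patchworks at random, once and for all. Even an exponentially large selection of them is nearly pairwise disjoint in most cells. An adversary can therefore give low rank to all those that a deterministic algorithm comes close to, while almost all the others keep their full value.

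## 3. Rounding by patchworks.

### 3.1. The patchwork inequality.

Let $\mu$ be any distribution on subsets of $X$, and let $P$ be a positive integer. Draw $c_1,\dots,c_P$ independently from $\mu$, and give each cell $j$ an independent uniform color $\chi(j)\in[P]$. The *patchwork* of $\mu$ is
$$D=\bigcup_j\,(c_{\chi(j)}\cap X_j).$$
Let $c^\otimes$ be a random set whose segments are independent, each distributed as under $\mu$.

**LEMMA 3.1.** *Let $f:2^X\to[0,\Phi]$ be monotone submodular and let $0<p\le1/4$. With $R(2p\mathbf 1)$ independent of $D$,*
$$\mathbf E[f(D\cup R(2p\mathbf 1))]\ge\mathbf E[f(c^\otimes)]-\Big(2p+\frac1{Pp^2}\Big)\Phi .$$

*Proof.* Choose $a$ uniformly in $[p,2p]$. Given $a$, independently declare each cell *full* with probability $a$ and *empty* with probability $3p-a$. The other cells keep their colors, so each color has probability $\nu=(1-3p)/P$.

For $0\le i\le P$, let $H_i$ contain all of each full cell and nothing of each empty cell. On a cell of color $l$, let it agree with $c_l$ if $l\le i$, and with $c^\otimes$ if $l>i$.

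By (2.2), $\mathbf E f(H_0)\ge(1-2p)\mathbf Ef(c^\otimes)$. Also $H_P\subseteq D\cup W$, where $W$ is the union of the full cells and is independent of $D$. Applying (2.2) one cell at a time, we may replace $W$ by $R(a\mathbf 1)$ without lowering the expected value. So $\mathbf Ef(H_P)\le\mathbf Ef(D\cup R(2p\mathbf 1))$.

It remains to compare consecutive hybrids. Fix $i$. Let $J$ be the set of cells of color $i$ that are neither full nor empty, and let $B$ be the common part of $H_{i-1}$ and $H_i$ outside these cells. Let $c\sim\mu$ be a fresh sample. Condition on $J$ and $B$, and apply the upper bound in (2.1) to $H_{i-1}$ and the lower bound to $H_i$. Since single segments have the same distribution in both,
$$\mathbf E[f(H_{i-1})-f(H_i)]\le\mathbf E\sum_{j\in J}\Big[f(c\cap X_j\mid B)-f\Big(c\cap X_j\,\Big|\,B\cup\bigcup_{l\in J\setminus\{j\}}X_l\Big)\Big].\tag{3.1}$$

For $t\in[p,2p+\nu]$, define a random set $B_t$ as follows. Each cell is independently full with probability $t$, empty with probability $3p+\nu-t$, and of each color other than $i$ with probability $\nu$. Colored cells are filled as in $H_i$. Put
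$$\psi(t)=\sum_j\mathbf E f(c\cap X_j\mid B_t\setminus X_j).$$
In the first term of (3.1) the other cells of $J$ are empty, and in the second they are full. Hence, given $a$, the right side of (3.1) equals $\nu(\psi(a)-\psi(a+\nu))$.

If $W_t$ is the union of the full cells of $B_t$, then (2.1) gives
$$t\,\psi(t)\le t\sum_j\mathbf Ef(X_j\mid W_t\setminus X_j)=\mathbf E\sum_{j\text{ full}}f(X_j\mid W_t\setminus X_j)\le\Phi .$$
Thus $0\le\psi\le\Phi/p$. Averaging over $a$, the right side of (3.1) is
$$\frac\nu p\Big(\int_p^{p+\nu}\psi-\int_{2p}^{2p+\nu}\psi\Big)\le\frac{\nu^2\Phi}{p^2}.$$
Summing over $i$ and using $\nu\le1/P$ completes the proof. $\square$

### 3.2. The rounding algorithm.

Given $\epsilon\in(0,1/4]$ and $\alpha\in(0,1)$, set
$$\lambda=1-2\epsilon,\quad s=\Big\lceil\frac{16}{\epsilon^2\alpha^2}\Big\rceil,\quad p=\frac{\epsilon\alpha}{8s},\quad P=\lceil p^{-3}\rceil,\quad g=\lceil\alpha n\rceil,\tag{3.2}$$
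and assume $M\ge P$. Note that $s$ and $P$ do not depend on $M$ or $m$.

**DEFINITION 3.2.** *A nonempty family $\mathcal S\subseteq2^X$ is* closed *if each $S\in\mathcal S$ can be assigned a* core *$S^\circ\subseteq S$ so that the following hold.*

- *$|S\setminus S^\circ|\le\epsilon\alpha n/4$.*
- *For all $S_1,\dots,S_s\in\mathcal S$ there is a distribution $\mu$ whose patchwork always lies in $\mathcal S$ and which, in each cell, is within total variation distance $1/(MP)$ of $R(y)$, where $y=\frac\lambda s\sum_a\mathbf 1_{S_a^\circ}$.*

Let $\mathcal I(\mathcal S)$ consist of all subsets of the sets $S\cup G$ with $S\in\mathcal S$ and $|G|\le g$.

**LEMMA 3.3.** *If $\mathcal S$ is closed, then $\mathcal I(\mathcal S)$ is $(1-4\epsilon)$-roundable.*

*Proof.* Let $x\in\operatorname{conv}(\mathcal I(\mathcal S))$. Then $x\le\mathbf E[\mathbf 1_{S}+\mathbf 1_G]$ for some random $S\in\mathcal S$ and some random $G$ with $|G|\le g$. The average of $s$ independent copies of $\mathbf 1_{S^\circ}$ has expected $\ell_1$ distance at most $n/\sqrt s$ from its mean. Fix $S_1,\dots,S_s$ attaining this bound. Let $\bar y$ be the average of the indicator vectors of their cores, and let $v=\max\{x-\bar y,0\}$ coordinatewise. Then
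$$v(X)\le n/\sqrt s+\epsilon\alpha n/4+g\le(1+\epsilon/2)g .$$

Put $y=\lambda\bar y$ and $w_u=\lambda v_u/(1-y_u)$, which lies in $[0,1]$. With independent samples, $R(y)\cup R(w)$ is distributed as $R(x')$, where $x'=\lambda(\bar y+v)\ge\lambda x$. Let $\mu$ be the distribution that Definition 3.2 provides for $S_1,\dots,S_s$.

ALGORITHM **PatchRound**$(x)$:

1. Draw the patchwork $D$ of $\mu$.
2. Let $q_u=0$ for $u\in D$, and $q_u=\min\{1,w_u+2p\}$ otherwise.
3. If $q(X)>g$, return $D$. Otherwise round $q$ by pipage rounding to a set $G$ of size at most $g$, and return $D\cup G$.

The output is independent, and $f$ is never consulted.

We first show that $q(X)>g$ is unlikely. We have $q(X)\le w(X\setminus D)+2pn$. Since $\Pr[u\notin D]\le1-y_u+p$, the right side has mean at most $\lambda v(X)+3pn\le(1-\epsilon)g$. Segments of $D$ with different colors are independent, and the distribution of a segment does not depend on the colors. So the variance of $w(X\setminus D)$ is at most $n^2(1/M+1/P)\le2p^3n^2$. By Chebyshev's inequality,
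$$\Pr[q(X)>g]\le 2p^3/(\epsilon\alpha)^2\le p .$$

Now fix $f$. Let $A$ be the support of $y$, and define
$$f'(Y)=\mathbf E f\big((Y\cap A)\cup R(w)\big),\qquad\Phi=f'(A).$$
The function $f'$ is monotone submodular with values in $[0,\Phi]$, and $\mathbf Ef'(R(y))=F(x')$. Every positive coordinate of $y$ is at least $1/(2s)$, so (2.2) gives $\Phi\le2sF(x')$.

The set $c^\otimes$ associated with $\mu$ is within total variation distance $1/P\le p$ of $R(y)$. By Lemma 3.1,
$$\mathbf Ef'(D\cup R(2p\mathbf 1))\ge F(x')-4p\Phi .$$
For each fixed $D$ with $q(X)\le g$, the expected value of the output is at least $\mathbf Ef(D\cup R(q))\ge\mathbf Ef'(D\cup R(2p\mathbf 1))$. The other choices of $D$ cost at most $p\Phi$. The output therefore has expected value at least
$$F(x')-5p\Phi\ge(1-2\epsilon)F(x')\ge(1-4\epsilon)F(x).\qquad\square$$

## 4. Small closed families.

We extend a nonempty list $\mathcal A$ of subsets of $X$ to a closed family. Besides (3.2), the construction uses an integer $K\ge1$ and a tolerance $0<\delta\le\epsilon^2\alpha/4$.

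### 4.1. Trees, layers, and words.

Let $N=4^m$, and call the members of $[N]$ *seeds*. Finite *trees* are defined recursively. A tree is either a leaf labeled by a member of $\mathcal A$, or a root with an ordered list $\mathbf T=(T_1,\dots,T_s)$ of subtrees and a label $(z_1,\dots,z_M)\in[N]^M$ having at most $P$ distinct entries. Write $T|_i$ for the labeled part of $T$ at depth at most $i$.

Each tree receives pairwise disjoint *layers* $L_0(T),\dots,L_K(T)\subseteq X$, where $L_i(T)$ depends only on $T|_i$. A leaf has its label as layer $0$, and its other layers are empty. For any other tree, $L_0(T)=\emptyset$ and
$$L_i(T)\cap X_j=c^i(\mathbf T,z_j)\cap X_j\qquad(1\le i\le K).$$
Here $c^i(\mathbf T,z)$ is a set called a *word of generation $i$*. There is one word for each name $(i,T_1|_{i-1},\dots,T_s|_{i-1},z)$. The members of $\mathcal A$ are the words of generation $0$. Words with different names count as different even if they are equal as sets.

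The *parents* of $c^i(\mathbf T,z)$ are the at most $sP$ words from which $L_{i-1}(T_1),\dots,L_{i-1}(T_s)$ are assembled. Its *ancestors* are its parents, their parents, and so on.

**Drawing the words.** We proceed by generations. The *profile* of $c^i(\mathbf T,z)$ is the vector
$$y^i=\frac\lambda s\sum_{a=1}^s\mathbf 1_{L_{i-1}(T_a)} .$$
Since layers are disjoint, $y^1+\dots+y^i\le\lambda$ coordinatewise. Using random bits private to this name, draw a *raw word* $\tilde c^i(\mathbf T,z)$. It contains each element $u$ outside $\tilde c^1(\mathbf T,z)\cup\dots\cup\tilde c^{i-1}(\mathbf T,z)$ independently with probability
$$\frac{y^i_u}{1-y_u^1-\dots-y_u^{i-1}}\le\frac{y^i_u}{2\epsilon},\tag{4.1}$$
and it contains no other elements.

For each cell $j$ we allow a *test vector* $\tau\in[0,1]^{X_j}$, chosen by a fixed rule from $j$, the trees $T_a|_{i-1}$, and the ancestors. It is needed only in section 5. The raw segment $Y$ in cell $j$ is *accepted* if
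$$|Y|\le y^i(X_j)+\delta m\quad\text{and}\quad\tau(Y)\le\sum_{u\in X_j}\tau_uy^i_u+\delta m.\tag{4.2}$$
The word $c^i(\mathbf T,z)$ is the union of the accepted segments. Within a cell, all layers of a tree use the same seed, so they are indeed disjoint.

Finally, let $S(T)=L_0(T)\cup\dots\cup L_K(T)$, and let $\mathcal S$ be the family of all these sets. The core of $S(T)$ is $S(T)\setminus L_K(T)$. If several trees give the same set, we use any one of them.

### 4.2. Analysis.

Let $d=\max_{A\in\mathcal A}|A|$. Induction on $i$, using (4.2), gives
$$|L_i(T)|\le\lambda^id+\frac{\delta n}{2\epsilon},\qquad|L_i(T)\cap X_j|\le\max_{A\in\mathcal A}|A\cap X_j|+\frac{\delta m}{2\epsilon},\qquad\sum_{l\le i}|L_l(T)|\le d+i\delta n.\tag{4.3}$$

A tree has at most $s^{K+1}$ nodes of depth at most $K$, and each has at most $|\mathcal A|+N^PP^M$ possible labels. So for $m\ge M\log_2P$, both $|\mathcal S|$ and the number of words are at most
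$$(|\mathcal A|\,2^m)^C,\tag{4.4}$$
where $C$ depends only on $s$, $P$, and $K$. In particular, $C$ does not depend on $M$.

**LEMMA 4.1.** *Fix $\epsilon,\alpha,K,\delta$ and $M\ge P$, and let $m\to\infty$. If $|\mathcal A|\le4^n$ and $\lambda^Kd\le\epsilon\alpha n/8$, then $\mathcal S$ is closed with probability $1-o(1)$.*

*Proof.* The first condition of Definition 3.2 follows from (4.3). For the second, fix $\mathbf T=(T_1,\dots,T_s)$, and let $\mu$ be the distribution of
$$c(z)=c^1(\mathbf T,z)\cup\dots\cup c^K(\mathbf T,z)$$
for a uniform seed $z$. Every patchwork of $\mu$ equals $S(T)$ for a tree $T$ with subtrees $\mathbf T$. The vector $y$ of Definition 3.2 is $y^1+\dots+y^K$.

Call a seed *old* if it occurs in some $T_a|_{K-1}$. There are $O(1)$ old seeds. The profiles and test vectors associated with $\mathbf T$ are determined by the random bits of words with old seeds. Condition on these bits. For the remaining seeds, the sets $c(z)$ are independent and identically distributed.

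For such a seed, (4.1) shows that the raw word of generation $i$ is distributed as $R(y^i)$, and the union of the raw words as $R(y)$. By Hoeffding's bound, some segment is rejected with probability at most $2KMe^{-2\delta^2m}$. Hence the law of $c(z)$ is within distance $o(1)$ of $R(y)$.

It remains to compare this law with the empirical distribution over the seeds. In a fixed cell there are $2^{2^m}$ events. For each of them, the empirical frequency exceeds the probability by $2^{-m/4}$ with probability at most $\exp(-2^{3m/2})$. Only $2^{O(m)}$ pairs of a truncated tuple $\mathbf T$ and a cell need to be considered. By a union bound, with probability $1-o(1)$ every $\mu$ is within distance $o(1)$ of its $R(y)$ in every cell. This distance is below $1/(MP)$ for large $m$. $\square$

*Proof of Theorem 1.2.* Assume $\epsilon\le1$. Apply the construction with $\epsilon/4$ in place of $\epsilon$, with zero test vectors, and with $\mathcal A$ the list of maximal sets of the given system.

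Choose $\alpha$ so small that, for large $n$, we have $g\le\epsilon n/3$ and at most $2^{\epsilon n/3}$ sets of size at most $g$. Choose $K$ so that the hypothesis of Lemma 4.1 holds even for $d=n$. Choose an admissible $\delta\le\epsilon/(3K)$, and then $M\ge\max\{P,3C/\epsilon\}$.

If $M$ divides $n$, Lemmas 3.3 and 4.1 give a $(1-\epsilon)$-roundable system containing $\mathcal A$. By (4.3) and (4.4), it has rank at most $d+2\epsilon n/3$ and at most $B^C2^{2\epsilon n/3}$ maximal sets. For other $n$, add fewer than $M$ dummy elements and delete them afterwards. Deletion preserves roundability and does not increase the rank or the number of maximal sets. $\square$

## 5. A roundable system that defeats deterministic algorithms.

We prove Theorem 1.1 with $5\epsilon$ in place of $\epsilon$, assuming that $1/\epsilon\ge4$ is an integer.

A word is unpredictable only where its profile is small. Where the profile is large, it is mostly covered by a few of its parents. Intermediate values allow neither argument. We therefore use many disjoint ranges of intermediate values, build one matroid for each range, and average.

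### 5.1. The instance.

Choose $K$ with $3\lambda^K\le\epsilon^2/8$, and let $Q=9K^2/\epsilon$. Set $\sigma_0=1$. For each *scale* $r=1,\dots,Q$, define in turn
$$h_r=\frac Q{\sigma_{r-1}},\quad b_r=\frac{\epsilon}{(K+1)(h_r+1)^K},\quad\theta_r=\frac{b_r^3}{108},\quad\eta_r=\frac{\theta_r^2}{12},\quad\sigma_r=\frac{\epsilon\eta_r}{12}.$$
Let $\sigma=\sigma_Q$ and $\alpha=\epsilon\sigma/2$. This determines $s$ and $P$ through (3.2). Put
$$\delta=\min\Big\{\frac{\epsilon^2\alpha}4,\frac\sigma{2Q}\Big\},\qquad\Lambda=(K+1)P(sP+1)^K,\qquad\beta=\frac\epsilon{3\Lambda}.$$
Let $M\ge P$ be sufficiently large in terms of all these constants. Finally, let $m\to\infty$ through values for which $\kappa=\sigma m/2$ and all the numbers $\theta_r\kappa$ are integers. Put $k=M\kappa$, so that $g=\epsilon k$.

The list $\mathcal A$ consists of $N$ independent samples of $R(\sigma\mathbf 1)$, in which every segment of size outside $[\kappa,3\kappa]$ is deleted. Segments have expected size $2\kappa$ before deletion. So with probability $1-o(1)$,

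- at least half of the members of $\mathcal A$ have no deleted segment, and
- every element belongs to at least a $\sigma/2$ fraction of the members.

Since $d\le3k$, Lemma 4.1 applies. By (4.3), every segment of every word has size at most $4\kappa$. Our system is $\mathcal I=\mathcal I(\mathcal S)$.

Give the words of generation $0$ the profile $\sigma\mathbf 1$. For a word $c$ with profile $y$, its *fresh part* at scale $r$ is
$$c^{(r)}=\{u\in c:y_u\le\sigma_r\}.$$
We need two properties of fresh parts.

**LEMMA 5.1.** *The test vectors can be chosen so that the following holds for each word $c$ of generation $i$ and each cell $j$. For every scale $r$ there is a set $U_r$, which is a union of the scale-$r$ fresh parts of at most $(h_r+1)^i$ words among $c$ and its ancestors, such that*
$$\sum_{r=1}^Q|(c\cap X_j)\setminus U_r|\le9i\kappa .$$

*Proof.* For $i=0$, take $U_r=c^{(r)}=c$. Let $i\ge1$, let $y$ be the profile of $c$ restricted to $X_j$, and let $Y_a=L_{i-1}(T_a)\cap X_j$. Each $Y_a$ is empty or is a segment of a parent. Let $U_{r,a}$ be its covers from the induction hypothesis, taken to be empty if $Y_a$ is empty. Note that $y(X_j)\le4\kappa$.

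Fix $r$, and call $u$ *heavy* if $y_u>\sigma_{r-1}$. There are at most $4\kappa/\sigma_{r-1}$ heavy elements. Let $q_u$ be the fraction of indices $a$ with $u\in Y_a\cap U_{r,a}$, and $q'_u$ the fraction with $u\in Y_a\setminus U_{r,a}$. Then $y_u\le q_u+q'_u$.

Let $V_r$ be the union of the sets $U_{r,a}$ over $h_r$ independent uniform indices $a$. It misses $u$ with probability at most $(1-q_u)^{h_r}$, and $q_u(1-q_u)^{h_r}\le1/h_r$. So we can fix the indices in such a way that the heavy elements outside $V_r$ have total $y$-weight at most
$$\frac1s\sum_a|Y_a\setminus U_{r,a}|+\frac{4\kappa}Q .$$

Let $B_r=\{u\in X_j:y_u>\sigma_r\}\setminus V_r$. An element of $B_r$ that is not heavy has $y_u\in(\sigma_r,\sigma_{r-1}]$, and these intervals are disjoint for different $r$. Therefore
$$\sum_ry(B_r)\le9(i-1)\kappa+4\kappa+4\kappa .$$

Use the test vector $\tau=\frac1Q\sum_r\mathbf 1_{B_r}$. As $Q\delta m\le\kappa$, condition (4.2) ensures $\sum_r|c\cap B_r|\le9i\kappa$. Take $U_r=c^{(r)}\cup V_r$, so that $(c\cap X_j)\setminus U_r=c\cap B_r$. This uses at most $1+h_r(h_r+1)^{i-1}\le(h_r+1)^i$ words. $\square$

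For the second property we use a standard packing bound.

**LEMMA 5.2.** *Let $0<a\le A$. Suppose that some subsets of a set of size at most $A$ each have more than $a$ elements, and that any two of them share at most $a^2/(3A)$ elements. Then there are fewer than $2A/a$ of them.*

*Proof.* Otherwise take $t=\lceil2A/a\rceil\le3A/a$ of them. Their union has more than $ta-t^2a^2/(6A)\ge ta/2\ge A$ elements, which is impossible. $\square$

Two words *collide* in cell $j$ at scale $r$ if their scale-$r$ fresh parts share more than $\theta_r\kappa$ elements of $X_j$. Put $\Sigma=2^{\eta_Q\kappa/2}$, and note that $\Sigma=2^{\Omega(n)}$.

**LEMMA 5.3.** *With probability $1-o(1)$, the following holds for every scale $r$ and every set $Z$ of at most $\Sigma$ words. There are at most $\beta M|Z|$ pairs $(c,j)$ such that $c\in Z$ collides in cell $j$, at scale $r$, with another member of $Z$.*

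*Proof.* Fix $r$ and a set $Z$ of $t\le\Sigma$ names. Order all words by generation, breaking ties in a fixed way. Call $(c,j)$ *spoiled* if $c\in Z$ and $c^{(r)}$ shares more than $\eta_r\kappa$ elements of $X_j$ with an earlier member of $Z$.

Condition on the random bits of all words before $c$. This fixes its profile $y$. By (4.1), the raw word contains the elements with $y_u\le\sigma_r$ independently, each with probability at most $\sigma_r/(2\epsilon)$. The same is true in generation $0$, before deletion. The expected number of these elements in a given earlier segment is at most $2\kappa\sigma_r/\epsilon=\eta_r\kappa/6$.

By Chernoff's bound, this number exceeds $\eta_r\kappa$ for some earlier member of $Z$ with probability at most $\Sigma2^{-\eta_r\kappa}\le1/\Sigma$. These events are conditionally independent across cells, and $(c,j)$ can be spoiled only if the event for cell $j$ occurs.

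Let $\beta'=\beta\theta_Q/9$. The probability that at least $\beta'Mt$ pairs are spoiled is at most $2^{Mt}\Sigma^{-\beta'Mt}$. By (4.4) there are at most $2^{3Cmt}$ choices of $Z$. Since $C$ and $\beta'$ do not depend on $M$, we may assume that $\Sigma^{\beta'M}\ge2^{4Cm}$. A union bound over $r$, $t$, and $Z$ shows that, with probability $1-o(1)$, every $Z$ has at most $\beta'M|Z|$ spoiled pairs.

In a fixed cell, the fresh parts of two unspoiled members share at most $\eta_r\kappa$ elements, so every collision involves a spoiled member. By Lemma 5.2 with $A=4\kappa$ and $a=\theta_r\kappa$, a spoiled member collides with fewer than $8/\theta_r$ unspoiled ones. The total number of pairs in the statement is therefore at most $(1+8/\theta_r)\beta'M|Z|\le\beta M|Z|$. $\square$

From now on we fix an outcome in which $\mathcal S$ is closed, $\mathcal A$ has the two properties above, and the conclusion of Lemma 5.3 holds.

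### 5.2. The adversary at one scale.

Fix $r$, and write $b=b_r$ and $\theta=\theta_r$. We first construct a matroid on a single cell in which prescribed sets have low rank, following the idea of [3]. Let
$$\phi(t)=\kappa\sum_{i=0}^{t-1}\max\{b-i\theta,\ b/2\}.$$

**LEMMA 5.4.** *Let $Y_1,\dots,Y_\ell\subseteq X_j$ have size at most $4\kappa$ and pairwise intersections of size at most $\theta\kappa$. Write $Y_J=\bigcup_{i\in J}Y_i$. Then*
$$\rho(S)=\min\Big\{\kappa,\ \min_{J\subseteq[\ell]}\big(\phi(|J|)+|S\setminus Y_J|\big)\Big\}$$
*is a matroid rank function on $X_j$, and*

- (a) *$\rho(Y_i)\le b\kappa$;*
- (b) *$\rho(S)$ does not change if sets $Y_i$ with $|Y_i\cap S|\le b\kappa/2$ are removed from the list;*
- (c) *$\rho(S)=\kappa$ whenever $|S|>9\kappa/b$.*

*Proof.* The function $\rho$ is monotone and integer valued, with $0\le\rho(S)\le|S|$. If $\rho(S)=\kappa$ or $\rho(S')=\kappa$, the submodular inequality for $S$ and $S'$ follows from monotonicity.

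Otherwise let $J$ and $J'$ attain the inner minima. Both have fewer than $2/b$ members. For $t\le4/b$ we have $\phi(t)=\kappa(bt-\theta\binom t2)$, and so
$$\phi(|J|)+\phi(|J'|)=\phi(|J\cup J'|)+\phi(|J\cap J'|)+\theta\kappa\,|J\setminus J'|\,|J'\setminus J|.$$
Checking one element at a time gives
$$|S\setminus Y_J|+|S'\setminus Y_{J'}|\ge|(S\cup S')\setminus Y_{J\cup J'}|+|(S\cap S')\setminus(Y_J\cap Y_{J'})|.$$
The set $(Y_J\cap Y_{J'})\setminus Y_{J\cap J'}$ has at most $\theta\kappa\,|J\setminus J'|\,|J'\setminus J|$ elements. Adding the two displays thus gives $\rho(S)+\rho(S')\ge\rho(S\cup S')+\rho(S\cap S')$.

For (a), take $J=\{i\}$. For (b), removing an index from $J$ lowers $\phi$ by at least $b\kappa/2$. For (c), if $\phi(|J|)<\kappa$ then $|Y_J|\le8\kappa/b$, which leaves more than $\kappa$ elements of $S$ uncovered. $\square$

**LEMMA 5.5.** *Suppose that $36q/(\beta b^2)\le\Sigma-1$. Any adaptive sequence of at most $q$ queries can be answered so that, at the end, there are a set $Z$ of at most $\Sigma$ words and a function $\rho_r$ with these properties.*

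1. *$\rho_r$ agrees with all the answers. It is the rank function of a direct sum of matroids, one on each cell, each of rank at most $\kappa$.*
2. *If $c^{(r)}$ was queried, then $\rho_r(c^{(r)}\cap X_j)\le b\kappa$ for all but $3\beta M$ cells $j$.*
3. *If $c\notin Z$, then $\rho_r(c^{(r)}\cap X_j)=\min\{\kappa,|c^{(r)}\cap X_j|\}$ for all but $2\beta M$ cells $j$.*

*Proof.* The adversary keeps a set $Z$ of *active* words and, for each cell, a list of sets as in Lemma 5.4. All of these are initially empty. A word $c$ *touches* a query $S$ in cell $j$ if
$$|S\cap X_j|\le9\kappa/b\quad\text{and}\quad|c^{(r)}\cap S\cap X_j|>b\kappa/2 .$$
Cell $j$ is *blocked* for an inactive word if the word touches a query made so far in that cell, or collides there with an active word. On receiving a query, the adversary does the following.

1. While some inactive word has at least $2\beta M$ blocked cells, it activates such a word.
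2. It orders the newly active words so that each collides with its predecessors in this order in at most $\beta M$ cells.
3. For each newly active word $c$, it adds $c^{(r)}\cap X_j$ to the list of cell $j$, with two exceptions. It skips the cells that were blocked for $c$ before this query, and the cells in which $c$ collides with a predecessor.
4. It answers according to the direct sum of the matroids defined by the current lists.

*The active set stays small.* Suppose that $|Z|\le\Sigma$. Each active word has at least $2\beta M$ cells in which it touches a query or collides with another active word. By Lemma 5.3, there are at least $\beta M|Z|$ pairs $(c,j)$ in which $c\in Z$ touches a query and collides with no other active word. For a fixed query and cell, Lemma 5.2 with $A=9\kappa/b$ and $a=b\kappa/2$ allows fewer than $36/b^2$ such words. Hence $|Z|\le36q/(\beta b^2)\le\Sigma-1$. Since $Z$ grows one word at a time, its size never exceeds $\Sigma$.

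*The steps are valid.* By Lemma 5.3, every nonempty subset of $Z$ has a member that collides with the rest of that subset in at most $\beta M$ cells. Removing such members one at a time and reversing the sequence gives the order in step 2. The exceptions in step 3 ensure that the sets listed in a cell pairwise share at most $\theta\kappa$ elements.

*The answers remain correct.* A set added to the list of cell $j$ comes from a word that touches no earlier query in that cell. By parts (b) and (c) of Lemma 5.4, the ranks of earlier queries do not change. This proves property 1.

Between queries, each inactive word has fewer than $2\beta M$ blocked cells. Each active word is therefore listed in all but $3\beta M$ cells, which gives property 2 for active words. If $c^{(r)}$ was queried and $c$ is inactive, then $c$ touches this query in every cell where $|c^{(r)}\cap X_j|>b\kappa/2$. There are fewer than $2\beta M$ such cells, so property 2 holds in this case too.

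Finally, let $c$ be inactive and let cell $j$ be unblocked for it. Every set listed in that cell meets $c^{(r)}$ in at most $\theta\kappa\le b\kappa/2$ elements. Property 3 follows from Lemma 5.4(b). $\square$

### 5.3. Proof of Theorem 1.1.

**Rounding.** By Lemma 3.3, $\mathcal I$ is $(1-4\epsilon)$-roundable. Continuous greedy followed by **PatchRound** has ratio at least $1-1/e-5\epsilon$ for large $n$.

**Contention resolution.** Let $x=(\sigma/2)\mathbf 1$. This point is dominated by the average of the members of $\mathcal A$, so it belongs to $\operatorname{conv}(\mathcal I)$. Also $\mathbf E|R(x)|=k$.

Each $S\in\mathcal S$ has at most $4(K+1)k$ elements, so $\mathbf E|S\cap R(x)|\le2(K+1)\sigma k\le\epsilon k/6$. By Chernoff's bound and (4.4), the probability that some $S\in\mathcal S$ has $|S\cap R(x)|\ge\epsilon k$ is at most $2^{3Cm-\epsilon k}$. This is at most $2^{-m}$ when $M$ is large. Allowing for the $g=\epsilon k$ extra elements, the largest independent subset of $R(x)$ has expected size at most $2\epsilon k+n2^{-m}\le3\epsilon k$.

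**Deterministic algorithms.** Consider a deterministic algorithm that makes at most $\sqrt\Sigma=2^{\Omega(n)}$ queries. Run the adversaries for all $Q$ scales in parallel, and return the average of their answers.

The output of the algorithm is contained in $S(T)\cup G$ for some tree $T$ and some $G$ with $|G|\le\epsilon k$. The words forming the layers of $T$, together with their ancestors, number at most $\Lambda$. Submit the scale-$r$ fresh part of each of them to adversary $r$ as a further query. For large $m$, Lemma 5.5 applies with $q=\lfloor\sqrt\Sigma\rfloor+\Lambda$. The function
$$f=\frac1Q\sum_{r=1}^Q\rho_r$$
agrees with every answer, so the algorithm behaves in the same way on $f$.

We bound $\rho_r(S(T))$ cell by cell. At most $3\beta\Lambda M=\epsilon M$ cells are exceptional, in property 2 of Lemma 5.5, for one of the submitted words. They contribute at most $\epsilon k$ in total.

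In any other cell, $S(T)$ is a union of at most $K+1$ segments, one of each generation. Their covers from Lemma 5.1 consist of at most $(K+1)(h_r+1)^K$ submitted fresh parts. Each has rank at most $b_r\kappa$ in the cell, so together they have rank at most $\epsilon\kappa$ there.

Each uncovered element adds at most $1$ to the rank. In every cell, the number of uncovered elements, averaged over $r$, is at most $\sum_{i\le K}9i\kappa/Q\le\epsilon\kappa$. Adding these three contributions and that of $G$, we obtain
$$f(S(T)\cup G)\le4\epsilon k .$$

On the other hand, at most $Q\Sigma<N/2$ words are active at some scale. So some $A\in\mathcal A$ has no deleted segment and is inactive at every scale. It is independent, and it equals its own fresh part at every scale. By property 3 of Lemma 5.5,
$$OPT\ge f(A)\ge(1-2\beta)k\ge4k/5 .$$
The ratio of the algorithm is thus at most $5\epsilon$. Multiplying all answers by $Q$ makes the objective a sum of matroid rank functions. $\square$

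## 6. Conclusions.

Matroids have lossless rounding, good contention resolution, and deterministic algorithms that essentially match the randomized ones. Once an arbitrarily small constant loss is allowed, the first property implies neither of the others. Any derandomization of the relax-and-round method must therefore use more about the constraint than its rounding guarantee.

Several questions remain. Our gaps exceed every constant, but they grow very slowly with $n$. We do not know whether a system that is roundable with a constant ratio always has a contention resolution scheme, or a deterministic algorithm with polynomially many queries, of quality $n^{-o(1)}$. We also do not know at what loss, between $1/(4n)$ and a constant, the consequences of matroid structure disappear. Finally, it would be valuable to have an explicit system satisfying Theorem 1.1 for which linear optimization and rounding take polynomial time.

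## Appendix A. Exact rounding characterizes matroids.

We prove Proposition 1.3. Matroids are $1$-roundable by [8, Lemma 3.5], applied to a point of the base polytope that dominates $x$.

An independence system is a matroid as soon as the exchange axiom holds for all independent $A,B$ with $|A\setminus B|=1$ and $|B\setminus A|=2$ [16, Theorem 39.1]. So if $\mathcal I$ is not a matroid, there are a set $Y$ and distinct elements $u,v,w\notin Y$ such that $Y+u$ and $Y+v+w$ are independent, while $Y+u+v$ and $Y+u+w$ are not. Let
$$f(S)=|S\cap(Y+u)|+\min\{1,|S\cap\{v,w\}|\}.$$
Then $OPT=|Y|+1$. At the midpoint of $\mathbf 1_{Y+u}$ and $\mathbf 1_{Y+v+w}$, the multilinear extension equals $|Y|+5/4$. Since $|Y|\le n-3$, the ratio of these two values is $1-1/(4|Y|+5)<1-1/(4n)$. $\square$

## REFERENCES

[1] M. Adamczyk, R. Ueltzen, and J. Vondrák, *Optimal universal sets for submodular functions*, arXiv:2611.23637, 2026.

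[2] A. Ageev and M. Sviridenko, *Pipage rounding: A new method of constructing algorithms with proven performance guarantee*, J. Combin. Optim., 8 (2004), pp. 307–328.

[3] M.-F. Balcan and N. J. A. Harvey, *Submodular functions: Learnability, structure, and optimization*, SIAM J. Comput., 47 (2018), pp. 703–754.

[4] N. Buchbinder and M. Feldman, *Deterministic algorithms for submodular maximization problems*, arXiv:1508.02157, 2015.

[5] N. Buchbinder and M. Feldman, *Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint*, arXiv:2408.03583, 2024.

[6] N. Buchbinder and M. Feldman, *Extending the extension: Deterministic algorithm for non-monotone submodular maximization*, arXiv:2409.14325, 2024.

[7] N. Buchbinder, M. Feldman, and M. Garg, *Deterministic $(1/2+\epsilon)$-approximation for submodular maximization over a matroid*, arXiv:1807.05532, 2018.

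[8] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, *Maximizing a monotone submodular function subject to a matroid constraint*, SIAM J. Comput., 40 (2011), pp. 1740–1766.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen, *Dependent randomized rounding via exchange properties of combinatorial structures*, in Proceedings of the 51st IEEE Symposium on Foundations of Computer Science, 2010, pp. 575–584.

[10] C. Chekuri, J. Vondrák, and R. Zenklusen, *Submodular function maximization via the multilinear relaxation and contention resolution schemes*, SIAM J. Comput., 43 (2014), pp. 1831–1879.

[11] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam, *The cost of consistency: Submodular maximization with constant recourse*, arXiv:2412.02492, 2024.

[12] U. Feige, V. S. Mirrokni, and J. Vondrák, *Maximizing non-monotone submodular functions*, SIAM J. Comput., 40 (2011), pp. 1133–1153.

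[13] P. Feldman, J. Friedman, and N. Pippenger, *Wide-sense nonblocking networks*, SIAM J. Discrete Math., 1 (1988), pp. 158–173.

[14] A. Kulik, H. Shachnai, and T. Tamir, *Maximizing submodular set functions subject to multiple linear constraints*, in Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms, 2009, pp. 545–554.

[15] *Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization*, preprint, arXiv:2612.21633, 2026.

[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.
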